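\documentclass[11pt,letterpaper]{article}

\usepackage{hyperref}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tow}{tow}

\title{Deficiency thresholds for $k$-CNF formulas with bounded variable intersections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-CNF formula is $\alpha$-intersecting if any two clauses have at most $\alpha$ variables in common. Let $\alpha$ be fixed and $k$ large. The smallest unsatisfiable formula of this kind is known to have $\tilde\Theta(2^{k(1+1/\alpha)})$ clauses. We show that, for all formulas below tower size, the same threshold applies to the maximum deficiency, which is the largest excess of clauses over variables in a subformula. An $\alpha$-intersecting $k$-CNF of maximum deficiency at most a small constant times $(2^k/k)^{1+1/\alpha}$ is satisfiable, and can be solved in expected polynomial time, unless its number of clauses is at least a tower of twos of height $k/\alpha-O(1)$. The bound on the deficiency is optimal up to a polynomial in $k$, and the height is optimal up to an additive constant. Bounding the ratio of clauses to variables has a much smaller effect: if it is at most a constant $\gamma>1$ in every subformula, the clause threshold is $\tilde\Theta(2^{rk(1+1/\alpha)})$ with $r=\lceil\gamma/(\gamma-1)\rceil$.
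\end{abstract}

\section{Introduction}

Some CNF formulas can be recognized as satisfiable by counting alone: one computes a quantity that ignores the signs of the literals and checks that it lies below a threshold. This paper is about two such tests and the extent to which they can be combined.

The first test uses the \emph{number of clauses} $m$. An unsatisfiable $k$-CNF needs $2^k$ clauses, and it needs more if it is $\alpha$-intersecting, that is, if no two clauses share more than $\alpha$ variables. For fixed $\alpha$, Chandrasekaran, Goyal and Haeupler \cite{CGH} and, independently and earlier, Scheder \cite{Scheder08} showed that the threshold is then $\mu_m=\tilde\Theta(2^{k(1+1/\alpha)})$.

The second test compares $m$ with the number of variables $n$. If every clause can be matched to a variable of its own, the formula is satisfiable. By Hall's theorem, the number of clauses that a maximum matching leaves over is the \emph{maximum deficiency} $\delta^*$, the largest value of $m-n$ over all subformulas. This test has no slack, since there are unsatisfiable formulas with $\delta^*=1$ for every $k$, even for $\alpha=1$. Without a bound on intersections, a decision tree of depth $k$ gives such a formula with only $2^k$ clauses.

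We show that for fixed $\alpha$ and large $k$ the two tests can be combined on all $\alpha$-intersecting formulas whose size is below a tower of height $k/\alpha-O(1)$. On these formulas, \emph{only the unmatched clauses need to be counted}. Apart from polynomial factors in the threshold and the additive constant in the height, this cannot be improved. As a consequence, the size of the smallest unsatisfiable formula of maximum deficiency at most $\delta$ has a single jump. It is a tower of essentially the same height from $\delta=1$ until $\delta$ is within a polynomial factor of $\mu_m$, and it is singly exponential from $\delta=\mu_m$ on. We also determine the threshold, up to polynomial factors, when the ratio $m/n$ is bounded by a constant in all subformulas.

\section{Related work}

The lower bounds of \cite{CGH,Scheder08} combine the Lov\'asz Local Lemma with the shrinking operation of Erd\H{o}s and Lov\'asz \cite{EL}. In particular, \cite[Theorem 2]{CGH} states that an $\alpha$-intersecting $k$-CNF with fewer than
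$$L_m=\frac1k\left(\frac{2^{k-\alpha}}{ek}\right)^{1+1/\alpha}$$
clauses is satisfiable. We treat the unmatched clauses by the same method, together with the bound of Haeupler, Saha and Srinivasan \cite{HSS} on the output distribution of the Moser--Tardos algorithm \cite{MT}. The idea of repairing a random assignment in a second round goes back to Beck \cite{Beck}.

The closest earlier result is due to Scheder \cite[Theorem 1.5]{Scheder10}. He considers $k$-CNF formulas in which two clauses share at most one literal and which have a tree-like resolution refutation using no clause twice, and proves that their size is at least a tower of height $k-O(1)$. By \cite{DDK} this covers the case $\alpha=1$, $\delta^*=1$ of our size bound. Our Lemma \ref{lem:tower} is a version of his theorem for $\alpha$-intersecting formulas with exceptional clauses, proved by a potential argument. Our construction of tower size adapts the one given for $\alpha=1$ in \cite{PSZ,Scheder07}. Related sparse constructions for graph and hypergraph coloring appear in \cite{KN,AKRWZ}.

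Deficiency is a standard parameter in the study of minimal unsatisfiability; see \cite{AL} and the overview in \cite{KZ}. Szeider \cite{Szeider} showed that satisfiability can be decided by a search tree of depth $\delta^*$, and Lemma \ref{lem:query} follows one branch of a search of this kind. The new difficulty is that the branch can fix about $2^{k(1+1/\alpha)}$ variables. This is far more than the $\tilde\Theta(2^{k/\alpha})$ variables that suffice for an entire unsatisfiable formula \cite{CGH}. Lemma \ref{lem:answers} shows how to keep all clauses long in spite of this. We know of no earlier tower bound that covers all formulas up to an exponentially large deficiency.

\section{Preliminaries}

Throughout, $\alpha\ge1$ is a fixed integer. Asymptotic notation refers to $k\to\infty$. Hidden constants may depend on $\alpha$ and on the constant $\gamma$ of Theorem \ref{thm:density}, but never on the formula. The notation $\tilde\Theta$ hides factors polynomial in $k$. We put $\tow(0)=1$ and $\tow(h+1)=2^{\tow(h)}$, and we round real arguments of $\tow$ down.

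A formula is a multiset of clauses, and no clause contains a variable twice. In a $k$-CNF all clauses have exactly $k$ literals. We write $\var(F)$ for the set of variables of $F$, and $F|_\rho$ for the restriction of $F$ by a partial assignment $\rho$. The {\bfseries degree} of a variable is the number of clauses containing it. We use the term {\bfseries $\alpha$-intersecting} for clauses of any length, so the property is preserved under restrictions.

The {\bfseries deficiency} of $F$ is $\delta(F)=|F|-|\var(F)|$, and its {\bfseries maximum deficiency} is $\delta^*(F)=\max_{G\subseteq F}\delta(G)\ge0$. A maximum matching of clauses to variables they contain misses exactly $\delta^*(F)$ clauses. A minimally unsatisfiable formula has $\delta^*=\delta\ge1$ \cite{AL,KZ}. The {\bfseries density} of $F$ is the maximum of $|G|/|\var(G)|$ over all nonempty $G\subseteq F$.

We need two simple estimates for $\alpha$-intersecting formulas. Any $\alpha+1$ variables lie in at most one clause, so for every set $X$ of variables
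\begin{equation}\label{eq:count}
\bigl|\{C:\ |\var(C)\cap X|>\alpha\}\bigr|\le\binom{|X|}{\alpha+1}.
\end{equation}
Call a clause {\bfseries $s$-weak} under an assignment if fewer than $s$ of its literals are true. Take a constant number $j$ of distinct clauses, each of length between $k-O(1)$ and $k$. Each has $k-O(1)$ variables that occur in none of the others. Hence, under a uniformly random assignment,
\begin{equation}\label{eq:weak}
\Pr[\text{all $j$ clauses are $s$-weak}]=O(k^{js}2^{-jk}).
\end{equation}
This remains true if $O(1)$ variables of each clause are fixed in advance.

We use the Local Lemma in the following form.

\begin{theorem}[\cite{MT,HSS}]\label{thm:lll}
Let $\mathcal B$ be a finite family of events over independent fair bits, each using at most $\ell$ bits. Suppose that for every bit the events using it have total probability at most $1/(4\ell)$. Then the Moser--Tardos algorithm finds an assignment avoiding all of $\mathcal B$ after at most $|\mathcal B|$ resamplings in expectation. Every event $E$ determined by $v$ bits holds for this assignment with probability at most $2^{\lceil v/\ell\rceil}\Pr[E]$.
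\end{theorem}

This is the main theorem of \cite{MT} together with \cite[Theorem 2.2]{HSS}, for the weights $x(B)=2\Pr[B]$. Indeed, the product of $1-x(B)$ over the events meeting any $\ell$ given bits is at least $1/2$.

Finally, we use the upper bound on $\mu_m$ in the form of \cite[Theorems 1.2 and 2.5]{Scheder10}: for large $k$ there is an unsatisfiable $\alpha$-intersecting $k$-CNF whose number of clauses is at most
\begin{equation}\label{eq:upper}
U(k)=2^{\alpha+1}(k2^k)^{1+1/\alpha}.
\end{equation}

\section{Results}

Our main result is the following lower bound.

\begin{theorem}\label{thm:lower}
For every $\alpha\ge1$ there is a constant $c$ such that the following holds for all sufficiently large $k$. Every $\alpha$-intersecting $k$-CNF with maximum deficiency at most
$$L_\delta=\frac1{2\alpha}\left(\frac{2^{k-\alpha}}{9k}\right)^{1+1/\alpha}$$
and with fewer than $\tow(k/\alpha-c)$ clauses is satisfiable. A satisfying assignment can be found in expected time polynomial in the size of the formula.
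\end{theorem}

For large $k$ we have $L_m<L_\delta$, and always $\delta^*\le m$. So Theorem \ref{thm:lower} contains the clause criterion of \cite{CGH} for fixed $\alpha$ and large $k$. By \eqref{eq:upper}, the bound $L_\delta$ is within a factor $O(k^{2+2/\alpha})$ of the best possible. The next theorem shows that the height of the tower is correct as well.

\begin{theorem}\label{thm:upper}
For all $k,\alpha\ge1$ there is a minimally unsatisfiable $\alpha$-intersecting $k$-CNF of deficiency $1$ with at most $\tow(\lceil k/\alpha\rceil+\alpha+1)$ clauses.
\end{theorem}

Together with the known bounds on $\mu_m$, the two theorems give the jump described in the introduction.

\begin{corollary}\label{cor:jump}
For fixed $\alpha$ and large $k$, the least number of clauses in an unsatisfiable $\alpha$-intersecting $k$-CNF of maximum deficiency at most $\delta$ is
\begin{itemize}
\item between $\tow(k/\alpha-O(1))$ and $\tow(k/\alpha+O(1))$ if $1\le\delta\le L_\delta$;
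\item $\tilde\Theta(2^{k(1+1/\alpha)})$ if $\delta\ge U(k)$.
\end{itemize}
Both $L_\delta$ and $U(k)$ are $\tilde\Theta(2^{k(1+1/\alpha)})$.
\end{corollary}

We do not locate the jump inside the polynomial window between $L_\delta$ and $U(k)$. Our last result shows that a constant bound on the density only raises the clause threshold to an integer power.

\begin{theorem}\label{thm:density}
Fix $\alpha\ge1$ and a real number $\gamma>1$, and let $r=\lceil\gamma/(\gamma-1)\rceil$. The least number of clauses in an unsatisfiable $\alpha$-intersecting $k$-CNF of density at most $\gamma$ is $\tilde\Theta(2^{rk(1+1/\alpha)})$.
\end{theorem}

\section{Shrinking and Strict Trees}

This section collects the deterministic tools. To {\bfseries $\alpha$-shrink} a formula is to remove from each clause the $\alpha$ variables of largest degree in that formula, with ties broken arbitrarily. The first lemma is the shrinking argument of \cite{CGH} with a slightly better count. For $\alpha=1$ such a count is due to Welzl \cite[Lemma 2.4]{Scheder10}.

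\begin{lemma}\label{lem:shrink}
Let $D\ge1$ and $k>\alpha$, and let $G$ be an $\alpha$-intersecting $k$-CNF with at most $D^{1+1/\alpha}/(2\alpha)$ clauses. After $\alpha$-shrinking $G$, every variable has degree less than $D$.
\end{lemma}

\begin{proof}
Suppose that a variable remains in at least $D$ clauses. The $\alpha$-sets removed from these clauses are distinct, as otherwise two clauses would share $\alpha+1$ variables. They consist of variables of degree at least $D$ in $G$. So there is a set $X$ of exactly $h=\lceil D^{1/\alpha}\rceil$ such variables. Since $i\le\alpha+\binom{i}{\alpha+1}$ for all $i\ge0$, and each $(\alpha+1)$-subset of $X$ lies in at most one clause,
$$hD\le\sum_{C\in G}|\var(C)\cap X|\le\alpha|G|+\binom h{\alpha+1}\le\alpha|G|+\frac{h(h-1)^\alpha}2<\alpha|G|+\frac{hD}2 .$$
This gives $|G|>D^{1+1/\alpha}/(2\alpha)$, a contradiction.
\end{proof}

A {\bfseries strict tree} for $F$ is a binary decision tree in which the inner nodes carry distinct variables, the leaves carry distinct members of $F$, and the path to each leaf falsifies every literal of its clause. If $F$ has a strict tree, then so does every restriction of $F$: at each node whose variable has been fixed, keep only the consistent subtree.

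The next lemma spends one query for each unit of deficiency. It is a variant of the search in \cite{Szeider}. We give a full proof because we need a strict tree for the original clauses.

\begin{lemma}\label{lem:query}
There is a deterministic polynomial time algorithm that is given a CNF formula $F$ and query access to an assignment of its variables, and behaves as follows. It queries at most $\delta^*(F)$ variables and then either returns some satisfying assignment of $F$ or fails. If it fails, then $F|_\rho$ has a strict tree, where $\rho$ is the partial assignment formed by the answers.
\end{lemma}

\begin{proof}
We start with an observation. Let $P$ be a formula with variable set $X$. Suppose that both literals of each variable occur at least twice, and that each nonempty $X'\subsetneq X$ meets at least $|X'|+2$ clauses. Then for all $y\in X$ and $b\in\{0,1\}$,
\begin{equation}\label{eq:drop}
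\delta^*(P|_{y=b})\le\delta(P)-1 .
\end{equation}
To see this, take $Q\subseteq P|_{y=b}$ and let $X'=X\setminus(\var(Q)\cup\{y\})$. At least $|X'|+2$ clauses of $P$ have no counterpart in $Q$. These are the clauses satisfied by $y=b$ if $X'$ is empty, and the clauses meeting $X'$ otherwise. As $Q$ has exactly $|X'|+1$ variables fewer than $P$, inequality \eqref{eq:drop} follows.

\medskip\noindent\emph{The algorithm.}
It maintains a formula $H$, initially $F$. It fails when $H$ contains an empty clause and succeeds when $H$ has no clauses. Otherwise it uses the first applicable rule.
\begin{enumerate}
\item Some $x\in\var(H)$ has a literal $u$ that occurs at most once. If $u$ does not occur, delete the clauses containing $\bar u$. If it occurs in the clause $u\vee A$, delete this clause and replace each clause $\bar u\vee B$ by the resolvent $A\vee B$, discarding tautologies.
\item Some nonempty $X\subseteq\var(H)$ meets at most $|X|+1$ clauses. Choose an inclusion-minimal such $X$, satisfy all clauses meeting $X$ by an assignment to $X$, and delete them.
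\item Query a variable of $H$ and restrict $H$ by the answer.
\end{enumerate}

Rule 2 can be carried out in polynomial time. A set $X_0$ contains a nonempty $X$ meeting at most $|X|+1$ clauses if and only if, after some element of $X_0$ is replaced by three copies, $X_0$ cannot be matched into the clauses. So a minimal $X$ is found by deleting elements from $X_0=\var(H)$ as long as this test remains positive. Let $P$ consist of the clauses meeting $X$, cut down to their literals over $X$. Since $X$ is minimal and Rule 1 does not apply, \eqref{eq:drop} gives $\delta^*(P|_{y=1})=0$ for any $y\in X$. A matching now yields the required assignment.

Every rule removes a variable, and none increases the number of clauses. A solution of the new formula always gives a solution of the old one. In the resolution case, extend it arbitrarily to all variables other than $x$ and make $u$ true exactly when $A$ is false.

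Rules 1 and 2 do not increase $\delta^*$. This is clear when clauses are only deleted. If a subformula contains resolvents, then replacing them by their parents gives a subformula of $H$ with one more clause and one more variable. Rule 3 decreases $\delta^*$, by \eqref{eq:drop} with $P=H$. Hence there are at most $\delta^*(F)$ queries.

\medskip\noindent\emph{The tree.}
Suppose that the algorithm passes through $F=H_0,H_1,\dots,H_t$ and fails. By backward induction we build a strict tree for $H_i|_\rho$ whose inner nodes carry variables of $H_i$ that were never queried. For $i=t$ a single leaf suffices. The tree for $H_{i+1}|_\rho$ also serves for $H_i|_\rho$, unless this step was a resolution step and a nonempty set $S$ of leaves carries restrictions of its resolvents $A\vee B$.

In that case $\rho$ does not satisfy $A$. The variables in the tree are distinct, so each literal of $A|_\rho$ is falsified by a unique edge. This edge lies above every leaf of $S$, and therefore above the lowest common ancestor $v$ of $S$. The variable $x$ was not queried and does not occur in the tree. Insert a node labelled $x$ directly above $v$. Let the edge that falsifies $u$ end in a new leaf labelled $(u\vee A)|_\rho$, and let the other edge lead to $v$. Finally, relabel each leaf of $S$ with its clause $(\bar u\vee B)|_\rho$. The result is a strict tree for $H_i|_\rho$.
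\end{proof}

Strict trees of $\alpha$-intersecting formulas with long clauses are very deep. We need this in a form that lets us avoid a given set of clauses.

\begin{lemma}\label{lem:tower}
Let $F$ be an $\alpha$-intersecting formula with a strict tree, let $\mathcal E\subseteq F$ consist of at most $N$ clauses, where $N\ge1$, and put $K=4(\alpha+1)$. Then there is a leaf, of depth $T$ and with a clause $C$ of length $w$, such that
\begin{itemize}
\item[(a)] if $w>K^2$, then $T\ge\tow\bigl((w-1-K^2)/\alpha\bigr)$;
\item[(b)] if $C\in\mathcal E$, then $(3/2)^T\le4N$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $v$ be a node of depth $T$, and let $x_1,\dots,x_T$ be the variables above it, starting from the root. Define $\Phi(v)$ as the sum of the following terms, taken over all clauses $C$ at leaves in the subtree of $v$. For each tuple $1\le t_0<\dots<t_\alpha\le T$ with $x_{t_0},\dots,x_{t_\alpha}\in\var(C)$ there is a term
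$$(3/2)^{T-t_\alpha}\,(t_\alpha-t_0)^{-(\alpha+1)} .$$
If $C\in\mathcal E$ there is one further term $(3/2)^T/N$. At the root, $\Phi\le1$.

Let $v_0,v_1$ be the children of $v$. Every term of $\Phi(v)$ reappears in exactly one child, multiplied by $3/2$. The new terms belong to tuples with $t_\alpha=T+1$. Each such tuple determines at most one clause, and hence at most one leaf. At most $g^{\alpha-1}$ of these tuples have $t_\alpha-t_0=g$. Therefore
$$\Phi(v_0)+\Phi(v_1)\le\tfrac32\Phi(v)+\sum_{g\ge1}g^{-2}\le\tfrac32\Phi(v)+2 .$$
So a node with $\Phi\le4$ has a child with $\Phi\le4$, and we reach a leaf with $\Phi\le4$. This leaf satisfies (b).

Let $a_0<\dots<a_{w-1}$ be the numbers $T-t$ for which $x_t$ occurs in the clause of this leaf. Then $i\le a_i<T$. The term belonging to $a_i,\dots,a_{i+\alpha}$ gives $(3/2)^{a_i}\le4a_{i+\alpha}^{\alpha+1}$. Writing $b_i=a_i/K$ and using $\log_2(3/2)>1/2$, we obtain
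$$\log_2b_{i+\alpha}\ge2b_i-1-\log_2K .$$
For $i\ge K^2$ we have $b_i\ge K\ge1+\log_2K$, and so $b_{i+\alpha}\ge2^{b_i}$. Iterating from $i=K^2$ proves (a).
\end{proof}

\section{A Constructive Lower Bound}

It remains to answer the queries of Lemma \ref{lem:query} so that the clauses stay long. The formula may be far too large for a union bound over its clauses. The proof of the next lemma uses a union bound only over the clauses that the queries come close to, and so it needs no assumption on the size of the formula.

\begin{lemma}\label{lem:answers}
Let $k$ be sufficiently large and let $F$ be an $\alpha$-intersecting $k$-CNF with $\delta^*(F)\le L_\delta$. In expected polynomial time one can sample an assignment $z'$ with the following property. Fix a deterministic algorithm that makes at most $L_\delta$ adaptive queries to $z'$. With probability $1-o(1)$, the answers extend to a partial assignment $\rho^+$ such that
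\begin{itemize}
\item every clause of $F|_{\rho^+}$ has length at least $\sqrt k/2$, and
\item all but at most $8^{(\alpha+1)k}$ clauses of $F|_{\rho^+}$ have length $k-O(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a maximum matching. Let $G$ consist of the unmatched clauses, so $|G|\le L_\delta$. For a matched variable $x$, let $C_x$ be its clause. We will use that $k^2L_\delta\le4^k$, and that $k^2L_\delta<2^{7k/4}$ when $\alpha\ge2$.

We first choose a random assignment $z$ as described below. In this proof, \emph{weak} means $s$-weak under $z$ with $s=\lceil\sqrt k\,\rceil$, so the bound in \eqref{eq:weak} is $2^{-jk+o(k)}$. A matched variable $x$ is \emph{flagged} if $C_x$ is weak. The assignment $z'$ gives each flagged variable $x$ the value that satisfies $C_x$, and it agrees with $z$ elsewhere.

\medskip\noindent\emph{Choosing $z$.}
Apply $\alpha$-shrinking to $G$ and write $C'$ for what remains of $C\in G$. By Lemma \ref{lem:shrink}, each variable lies in fewer than $D=2^{k-\alpha}/(9k)$ of the clauses $C'$. Call $(C,x)$ a \emph{link} if $C\in G$ and $x$ is a matched variable of $C'$. Let $Y$ be the set of variables that lie in $C_x$ for at least $2^{7k/4}$ links $(C,x)$. Then $|Y|\le k^2L_\delta2^{-7k/4}$. Thus $Y$ is empty for $\alpha\ge2$, and $|Y|\le2^{k/4}$ for $\alpha=1$. In both cases at most $2^{k/2}$ clauses of $F$ have two or more variables in $Y$. Consider the following events.
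\begin{itemize}
\item $E_C$, for $C\in G$: all literals of $C'$ are false.
\item $E_{C,x}$, for each link $(C,x)$ with $|\var(C_x)\cap Y|\le1$: all literals of $C'$ other than the one on $x$ are false, and fewer than $s$ of the literals of $C_x$ outside $Y$ are true.
\end{itemize}
Each event uses at most $2k$ variables. The events $E_C$ using a given variable have total probability less than $1/(9k)$. The same variable is used by at most $kD+2^{7k/4}$ events $E_{C,x}$, and each of these has probability at most $2^{-2k+o(k)}$ by \eqref{eq:weak}. The total is below $1/(8k)$, so Theorem \ref{thm:lll} applies with $\ell=2k$. Let $z$ be the resulting assignment of $\var(F)$.

Let $Z_0$ be the union of $\var(G)$ and the sets $\var(C_x)$ for matched $x\in\var(G)$. Then $|Z_0|\le k^2L_\delta$. The events use only variables in $Z_0$. The values of $z$ outside $Z_0$ are therefore uniform, mutually independent, and independent of the values on $Z_0$.

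\medskip\noindent\emph{Revealing $z$.}
At time $0$ reveal $z$ on $Z_0$. To answer a query for $z'(x)$, reveal $z$ on $\var(C_x)$, or just on $x$ if $x$ is unmatched. Do this one new variable at a time, and let $Z_t$ be the revealed set after $t$ such steps. Conditioned on the history up to time $t$, the values outside $Z_t$ are still uniform and independent. Put
$$W_t=Z_t\cup\{x\text{ matched}:\ |\var(C_x)\cap Z_t|>\alpha\},$$
and call a clause \emph{exposed} at time $t$ if it has more than $\alpha$ variables in $W_t$. Let $Z$ and $W$ be the final sets. Then $|Z|\le k^2L_\delta+kL_\delta\le8^k$, and \eqref{eq:count} gives $|W|\le8^{(\alpha+1)k}$. Set $j=4(\alpha+1)^2$. By \eqref{eq:count} again, in every run the number of clauses that are ever exposed is at most $8^{(\alpha+1)^2k}=2^{3jk/4}$.

We claim that the following hold with probability $1-o(1)$.
\begin{itemize}
\item[(i)] No clause with two or more variables in $Y$ is weak.
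\item[(ii)] No weak clause of $G$ contains two flagged variables.
\item[(iii)] Every clause that is ever exposed contains fewer than $\alpha+j$ flagged variables.
\end{itemize}
By Theorem \ref{thm:lll}, the estimate \eqref{eq:weak} also holds under $z$ for any constant number of clauses specified in advance. So (i) fails with probability at most $2^{k/2}2^{-k+o(k)}$. A failure of (ii) needs three distinct weak clauses $C,C_x,C_y$ with $C\in G$ and $x,y\in\var(C)$. There are at most $4^k$ such triples, so this has probability at most $4^k2^{-3k+o(k)}$.

For (iii), first consider a clause exposed at time $0$. The set of these clauses does not depend on $z$. Each of them has $j$ or more flagged variables with probability at most $\binom kj2^{-jk+o(k)}$. Next, condition on a history up to time $t\ge1$ in which $C$ is first exposed at time $t$. At most $\alpha$ variables of $C$ lie in $W_{t-1}$. For every other matched variable $x$ of $C$, the clause $C_x$ has at most $\alpha$ variables in $Z_{t-1}$, and hence at most $\alpha+1$ in $Z_t$. By \eqref{eq:weak}, the conditional probability that $j$ or more of these variables $x$ are flagged is again at most $\binom kj2^{-jk+o(k)}$. The probabilities that $C$ is first exposed at time $t$, summed over all $C$ and $t$, add up to at most $2^{3jk/4}$. So (iii) fails with probability at most $2^{-jk/4+o(k)}$. This proves the claim, and from now on we assume (i)--(iii).

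\medskip\noindent\emph{The assignment $z'$ satisfies $G$.}
Suppose that $z'$ falsifies $C\in G$. Then every literal of $C$ that is true under $z$ belongs to a flagged variable. The clause $C$ is exposed at time $0$ and $\alpha+j\le s$, so $C$ is weak by (iii). By (ii) it has at most one true literal under $z$. Since $E_C$ does not occur, $C'$ has exactly one true literal under $z$, on a flagged variable $x$. The clause $C_x$ is weak, so by (i) it has at most one variable in $Y$. But then $E_{C,x}$ is one of our events and it occurs, a contradiction.

\medskip\noindent\emph{The extension.}
Let $\rho^+$ be the restriction of $z'$ to $Z$ together with the flagged variables of $W$. Every queried variable lies in $Z$, so $\rho^+$ extends the answers. It satisfies $G$, because $\var(G)\subseteq Z$. Hence every clause not satisfied by $\rho^+$ is of the form $C_x$. We distinguish two cases for such a clause.

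Suppose that $C_x$ has more than $\alpha$ variables in $Z$. By \eqref{eq:count} there are at most $8^{(\alpha+1)k}$ such clauses. Here $x\in W$ and $C_x$ is exposed. If $C_x$ were weak, then $\rho^+$ would satisfy it through $x$. So at least $s$ of its literals are true under $z$. By (iii), at least $s-\alpha-j\ge\sqrt k/2$ of them are also true under $z'$. None of these is assigned by $\rho^+$, so they all remain in the restricted clause.

Suppose instead that $C_x$ has at most $\alpha$ variables in $Z$. If it is not exposed, it has at most $\alpha$ variables in $W$. If it is exposed, it has fewer than $\alpha+j$ flagged variables. In both cases it keeps at least $k-2\alpha-j$ literals.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $F$ be the given formula. Sample $z'$ by Lemma \ref{lem:answers} and run the algorithm of Lemma \ref{lem:query} on $F$ and $z'$. With probability $1-o(1)$ the answers $\rho$ have an extension $\rho^+$ as in Lemma \ref{lem:answers}. We show that in this event the algorithm succeeds. Repeating the experiment until it does then proves the theorem.

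If the algorithm fails, then $F|_\rho$ has a strict tree, and hence so does $F|_{\rho^+}$. Apply Lemma \ref{lem:tower} to $F|_{\rho^+}$, with $N=8^{(\alpha+1)k}$ and with $\mathcal E$ the set of exceptional clauses from Lemma \ref{lem:answers}. All clauses have length at least $\sqrt k/2$, so by (a) the resulting leaf has depth $T\ge\tow(\Omega(\sqrt k))$. This exceeds $\log_{3/2}(4N)=O(k)$, so by (b) its clause is not exceptional and has length $k-O(1)$. A second use of (a) gives $T\ge\tow(k/\alpha-c)$ for a constant $c$ that depends only on $\alpha$. The tree has more than $T$ leaves and they carry distinct clauses. This contradicts the assumed size of $F$.
\end{proof}

A simpler version of the same repair step handles bounded density.

\begin{proof}[Proof of Theorem \ref{thm:density}, lower bound]
The definition of $r$ gives $r\ge2$ and $(r-2)\gamma<r-1$. Choose positive integers $p,q$ with $p/q\ge\gamma$ and $(r-2)p<(r-1)q$. Put $s=q(2r+1)$ and $D=2^{rk}/k^{rs+2}$; now weak means $s$-weak for this constant $s$. Let $F$ be an $\alpha$-intersecting $k$-CNF of density at most $\gamma$ with $|F|\le D^{1+1/\alpha}/(2\alpha)$. We show that $F$ is satisfiable when $k$ is large.

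By Hall's theorem, each clause can place $q$ tokens on its variables in such a way that no variable receives more than $p$ tokens. A clause \emph{owns} the variables that hold its tokens. Any $i\le r-1$ clauses together own at least $i$ variables. Otherwise $iq\le(i-1)p$, which would give $q/p\le(r-2)/(r-1)$. By Hall's theorem again, any set of at most $r-1$ clauses can be satisfied using only variables that they own.

Join two clauses if they own a common variable. This graph has maximum degree at most $pq$. Apply $\alpha$-shrinking to $F$. For each connected set of $r$ clauses, consider the event that their shrunk versions are all weak. By Lemma \ref{lem:shrink} each variable is used by $O(D)$ events, and by \eqref{eq:weak} their total probability is $O(k^{-2})$. So Theorem \ref{thm:lll} applies with $\ell=rk$. It gives a random assignment under which every connected set of weak clauses has at most $r-1$ members.

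Flag all variables owned by weak clauses. If a clause contains $s$ flagged variables, then at least $2r+1$ of the at most $pk$ owners of its variables are weak. By Theorem \ref{thm:lll} and \eqref{eq:weak}, this has probability at most $k^{O(1)}2^{-(2r+1)k}$. As $|F|\le2^{2rk}$, with positive probability every clause contains fewer than $s$ flagged variables. Now satisfy each component of weak clauses by resetting variables that it owns. Different components own disjoint sets of variables. Every other clause had at least $s$ true literals and keeps one of them.
\end{proof}

\section{Upper bounds for the thresholds}

The recursion of \cite{PSZ,Scheder07} adds one literal to every clause at the cost of one exponentiation. With intersections of size $\alpha$ we can add $\alpha$ literals at a time, and a decision tree with distinct variables keeps the deficiency equal to one.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
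Let $F_0$ consist of the empty clause. Suppose that $F_h$ is $\alpha$-intersecting and minimally unsatisfiable, with $m$ clauses and $m-1$ variables, and let $1\le\beta\le\alpha$. Take a complete binary decision tree of depth $\beta m$ with distinct new variables. At each leaf place a copy of $F_h$ on fresh variables. Divide the $\beta m$ literals falsified by the path to this leaf into $m$ blocks of size $\beta$, and add the $i$-th block to the $i$-th clause of the copy. Let $F_{h+1}$ be the union of these copies.

Two clauses in the same copy share no tree variable. Two clauses in different copies share only tree variables, and each has just $\beta$ of them. So $F_{h+1}$ is $\alpha$-intersecting. It has $m2^{\beta m}$ clauses and $(m-1)2^{\beta m}+2^{\beta m}-1$ variables, so its deficiency is $1$. Every assignment leads to some leaf and falsifies a clause of the copy there. If one clause is deleted, set the tree variables so that they lead to its leaf. Then every other copy has a satisfied clause. What remains in each copy is a proper subformula of $F_h$, which is satisfiable. Thus $F_{h+1}$ is minimally unsatisfiable.

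After $\lceil k/\alpha\rceil$ steps with suitable values of $\beta$, all clauses have length $k$. The numbers $u_h=2(\alpha+1)|F_h|$ satisfy $u_0\le\tow(\alpha+1)$ and $u_{h+1}\le2(\alpha+1)2^{u_h/2}\le2^{u_h}$. This gives the stated size.
\end{proof}

For bounded density it suffices to split long clauses into chains.

\begin{proof}[Proof of Theorem \ref{thm:density}, upper bound]
Let $w=rk-2(r-1)$ and take an unsatisfiable $\alpha$-intersecting $w$-CNF with at most $U(w)$ clauses. Write each clause as $B_1\vee\dots\vee B_r$, where $B_1$ and $B_r$ have $k-1$ literals and the other parts have $k-2$. Using fresh variables for each clause, replace it by
$$(B_1\vee y_1),\quad(\bar y_1\vee B_2\vee y_2),\quad\dots,\quad(\bar y_{r-1}\vee B_r).$$
This chain implies the original clause, so the new $k$-CNF is unsatisfiable. It is also $\alpha$-intersecting. Any $i<r$ clauses of a chain contain at least $i$ of its fresh variables, and the whole chain contains $r-1$. The density is therefore at most $r/(r-1)\le\gamma$. The number of clauses is at most $rU(w)\le k^{O(1)}2^{rk(1+1/\alpha)}$.
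\end{proof}

Finally, \cite{CGH} also gives thresholds for the maximum clause degree and for the number of intersecting pairs of clauses. Theorem \ref{thm:lower} has no analogue for these two quantities. Take an unsatisfiable $\alpha$-intersecting $k(k-1)$-CNF from \eqref{eq:upper} and cut each clause into parts $B_1,\dots,B_k$ of length $k-1$. Using fresh variables, replace it by the $k$ clauses $B_i\vee y_i$ and the clause $\bar y_1\vee\dots\vee\bar y_k$. The result is an unsatisfiable $\alpha$-intersecting $k$-CNF with only $2^{O(k^2)}$ clauses. Yet when each $B_i\vee y_i$ is matched to $y_i$, the unmatched clauses are pairwise disjoint.

\end{document}
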